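# Gaming Keeps Helping: Optimal, Horizon-Free Recovery from Strategic Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner re-trains a linear model by least squares after every epoch of $n$ individuals, each of whom modifies his features to raise his score. Bechavod, Ligett, Wu and Ziani showed that after $T$ individuals, the coefficients of the modified features have error $\tilde O(\sqrt{dT}/n)$, provided that $n\gtrsim d^2\sqrt T$. We prove that the same dynamics have error $O(\sqrt{d/n})$ at all times after a burn-in, simultaneously over an infinite horizon. Neither the bound nor the required epoch size depends on $T$, even through an iterated logarithm. The bound is also independent of the covariance of the features. Under their tie-breaking rule, we recover the entire model at the same rate in $d$ and $n$, and only a bounded number of individuals ever game it. Matching lower bounds show that these rates are optimal.

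## 1 Introduction

People who are scored by a published rule tend to invest in the features that it rewards. These investments act as experiments. When a *meaningful* feature changes, the true label moves with it, and when a mere proxy changes, the label stays put. Bechavod, Ligett, Wu and Ziani [1] showed that a learner can benefit from these experiments just by re-training on the data she has collected.

Their guarantee, however, weakens as the interaction goes on. For a fixed epoch size $n$, the error bound grows like $\sqrt T$ and ceases to apply once $T$ is of order $n^2$. It also deteriorates when the unmodified features are nearly aligned with the directions of modification. This leaves open whether a lender who re-trains every month can keep trusting what she has learned.

We show that she can. The bound that one epoch of modifications gives for a feature remains valid forever, however the features are correlated. For every epoch size, including $n=1$, we also bound the error of each feature in terms of the number of times it was modified. With the tie-breaking rule of [1] and a tuned epoch size, the error for the whole model improves from $O(d^{3/2}\sqrt{\log d/T})$ to $O(d/\sqrt T)$, which no learner can beat in the worst case.

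Two ideas drive the analysis. First, we compare the Gram matrix *multiplicatively* with a matrix that has one term for the unmodified population and one for each modified feature. Fluctuations in heavily observed directions then cannot swamp a rarely observed one. Second, the weights of these terms are adaptive and unbounded, so a union bound over their scales would bring the horizon back. We avoid this by writing the relevant regression coefficients, for all weights at once, as averages over one finite set.

The distribution of unmodified features still affects the burn-in time and the accuracy on features that nobody modifies. We show that both effects are unavoidable.

## 2 Related Work

Work on strategic classification treats feature changes either as a threat to accuracy [2] or as a chance to encourage improvement [3]. Miller et al. [4] connect the latter goal to causal inference, and Perdomo et al. [5] study the convergence of re-training. Shavit et al. [6] and Harris et al. [7] recover causal coefficients under quadratic costs, by designing the posted rules or by using them as instruments. We work with the model and algorithms of [1], and know of no later improvement of their guarantees.

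A second line of work concerns least squares on adaptive data. Lai and Wei [8] prove consistency when the smallest eigenvalue of the Gram matrix dominates the logarithm of the largest. This can fail in our setting. Given an eigenvalue bound of order $n$, the self-normalized inequality of Abbasi-Yadkori et al. [9] yields error $O(\sqrt{d\log T/n})$, with a constant that depends on the conditioning of the design. The logarithm is necessary for general adaptive designs [10]; see [11] for recent limits on scale-invariant bounds. When covariates come from a finite set, iterated logarithms suffice [12, 13]. Our covariates may take infinitely many values, and our main bound contains no function of $T$.

The closest statistical setting is that of Lin et al. [14], where $k$ coordinates are adaptive and the rest are i.i.d. with nonsingular covariance. They bound a normalized squared error by $O(k\log(T/\delta))$. Like [1] and [14], we use the near-orthogonality of the adaptive part and the centered i.i.d. part. Here the two parts are added in the same coordinates, and the covariance may be singular.

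Our averaging lemma combines analytic centers [15] with randomized rounding in the spirit of Maurey's empirical method [16]. It is related to the boundedness of weighted projections over all diagonal weights [17], but involves no condition number.

## 3 Model

We use the model of [1]. The parameter $\beta^*\in[-1,1]^d$ is unknown, and feature $k$ is *meaningful* if $\beta^*(k)\ne0$. Agent $t$ has unmodified features $x_t\in[-1,1]^d$, drawn from a fixed distribution with mean zero and covariance $\Sigma$ of rank $r$. He changes them to $\bar x_t=x_t+\Delta_t$. The learner observes $\bar x_t$ and $\bar y_t=\beta^{*\top}\bar x_t+\varepsilon_t$. We assume
$$\mathbb E[e^{a\varepsilon_t}\mid\text{past},x_t,\Delta_t]\le e^{a^2\sigma^2/2}\quad\text{for all }a\in\mathbb R,$$
which includes the centered noise with $|\varepsilon_t|\le\sigma$ considered in [1].

**Agents' responses.** With probability $\pi^i>0$ an agent has type $i\in[l]$, with costs $c^i(k)>0$ and budget $B^i>0$. Facing a model $\hat\beta$, he picks a feature $k$ maximizing $|\hat\beta(k)|/c^i(k)$ and sets
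$$\Delta_t=\operatorname{sgn}(\hat\beta(k))\,\frac{B^i}{c^i(k)}\,e_k .$$
As in the proofs of [1], the type and $x_t$ are independent of each other and of the past, and the choice among tied features is determined by the type and $\hat\beta$. Let $D_\tau$ be the set of features modified by time $\tau$.

**Learner dynamics.** Let $LSE(\tau)=\arg\min_\beta\sum_{t\le\tau}(\bar x_t^\top\beta-\bar y_t)^2$ and $\tau(E)=En$.

> **Algorithm 1 (re-training [1]).** Start from any $\hat\beta_0$. In epoch $E=1,2,\dots$, let $n$ agents respond to $\hat\beta_{E-1}$, and then choose any $\hat\beta_E\in LSE(\tau(E))$.

**Notation.** Let $b$ and $\rho b$ be the smallest and largest values of $B^i/c^i(k)$, and put
$$\nu=\min_{i,k}\pi^i\Big(\frac{B^i}{c^i(k)}\Big)^2,\qquad \gamma=\max_{i,j,k}\frac{c^i(j)}{c^i(k)}.$$
No agent modifies $k$ when $|\hat\beta(j)|>\gamma|\hat\beta(k)|$ for some $j$. Write $P_A$ for the projection onto the coordinates in $A\subseteq[d]$, and define
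$$M_\tau=\sum_{t\le\tau}\Delta_t\Delta_t^\top,\qquad H_\tau=\tau\Sigma+M_\tau .$$
The matrix $M_\tau$ is diagonal, with entries $M_\tau(k)$.

Let $R^2$ be the essential supremum of $x_t^\top\Sigma^+x_t$. It is at most $d$ divided by the smallest nonzero eigenvalue of $\Sigma$. For $\delta\in(0,1)$, set
$$L=\log\frac e\delta,\qquad g_\tau=\log(e^3d\rho\tau),\qquad \omega_\tau=\frac{(d+R^2)Lg_\tau^3}{\tau},\qquad n_0=\frac{8\log(dl/\delta)}{\min_i\pi^i}.$$
The sequence $\omega_\tau$ is decreasing. The *burn-in time* $\tau_0$ is the first $\tau$ with $\omega_\tau\le c_0$, where $c_0\le1$ is a small universal constant. Thus $\tau_0=\tilde O((d+R^2)L)$. The symbols $C,C_1,C_2$, and the constants hidden by $\lesssim$ in the proofs, are universal.

**Examples.** Let $\lambda$ be the smallest nonzero eigenvalue occurring among the matrices $\Sigma+\nu P_D$, $D\subseteq[d]$. The bounds of [1] involve a counterpart of $\lambda$, which we denote by $\lambda_0$. Both can be tiny on simple instances.

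**Example 3.1.** Let $x_t=\pm(1,1,\kappa)$ with a fair sign and $0<\kappa\le1$. Take two equally likely types, with costs $(1,2,2)$ and $(2,1,2)$ and unit budgets. Then $R=1$ and $\nu=1/8$. The vector $(0,\kappa,-1)$ lies in $\ker\Sigma$ and is nearly orthogonal to $e_1,e_2$. As $\kappa\to0$, this makes $\lambda=\Theta(\kappa^2)$ and $\lambda_0\to0$.

The next example shows that a burn-in of order $R^2$ is needed.

**Example 3.2.** Take $d=2$, unit costs and budget, and $\hat\beta_0=(1,0)$. Let $x_t=(0,1-a)$ with probability $a\le1/2$, and $x_t=(0,-a)$ otherwise. Then $R^2=(1-a)/a$. If $n\le R^2/2$, then with probability at least $1/2$ every observation in epoch 1 equals $(1,-a)$. Feature 1 has been modified $n$ times, yet its coefficient is unbounded over $LSE(n)$.

## 4 Horizon-Free Recovery of Modified Features

This section allows any choice among least-squares solutions. Theorem 4.1 of [1] fixes one epoch $E$. Up to instance-dependent constants, it assumes $n\gtrsim d^2\sqrt{\tau(E)\log(d/\delta)}/\lambda_0$ and bounds the error on modified features by $\sqrt{d\,\tau(E)\log(d/\delta)}/(\lambda_0n)$. Our main result is the following.

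**Theorem 4.1 (Recovery of modified features).** Run Algorithm 1 with $n\ge n_0$. With probability at least $1-2\delta$, simultaneously for all epochs $E$ with $\tau(E)\ge\tau_0$,
$$\sqrt{\sum_{k\in D_{\tau(E)}}\big(\hat\beta_E(k)-\beta^*(k)\big)^2}\;\le\;\operatorname{err}(\nu):=C\sigma\sqrt{\frac{d+L}{\nu n}} .$$

The bound improves on [1] by a factor of order at least $\sqrt E$ and does not involve $\Sigma$. In Example 3.1, the entire statement is uniform in $\kappa$. The burn-in restricts only the total number of agents, whereas the hypothesis of [1] forces every epoch to contain at least of order $d^4/\lambda_0^2$ of them.

We deduce Theorem 4.1 from a bound that makes no reference to epochs.

**Theorem 4.2 (Recovery at every information level).** Fix $m_0>0$, and let the posted models depend arbitrarily on the past. With probability at least $1-\delta$, the following holds for all $\tau\ge\tau_0$, all $m\ge m_0$, all nonempty $A\subseteq[d]$ with $H_\tau\succeq mP_A$, and all $\hat\beta\in LSE(\tau)$. With $s=|A\cup D_\tau|$,
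$$\|P_A(\hat\beta-\beta^*)\|_2^2\le\frac{C\sigma^2}{m}\Big(s\log\frac{ed}{s}+L+\log\log\frac{em}{m_0}+d\,\omega_\tau\Big).$$

The first and last terms are each at most $d$, and the iterated logarithm vanishes at $m=m_0$. Since $\omega_\tau\to0$, the ambient dimension eventually enters only logarithmically when few features are modified.

*Proof sketch.* The full proofs are in Appendix A. Lemma A.1 lets us replace the Gram matrix by $H_\tau$. The error in a direction $u$ is then essentially $\sum_t\varepsilon_t z^\top\bar x_t$, where $H_\tau z=u$. The vector $z$ depends on the whole history. Lemma A.2 nevertheless expresses this sum as an average of $2^{O(s)}$ martingales fixed in advance, whose variance proxies are bounded on average. Ville's inequality controls each of them for all time. Theorem 4.1 follows because the first epoch in which $k$ is modified adds at least $\nu n/2$ to $M_\tau(k)$. ∎

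**Corollary 4.3 (Any epoch size).** Let $n\ge1$, and let $N_\tau(k)$ count the modifications of feature $k$ up to time $\tau$. With probability at least $1-\delta$, for all $\tau\ge\tau_0$, $k\in D_\tau$ and $\hat\beta\in LSE(\tau)$,
$$|\hat\beta(k)-\beta^*(k)|\le\frac{C\sigma}{b}\sqrt{\frac{d+L+\log\log(eN_\tau(k))}{N_\tau(k)}} .$$
Almost surely, every feature that is modified infinitely often, however rarely, is estimated consistently.

*Proof.* Take $A=\{k\}$, $m_0=b^2$ and $m=b^2N_\tau(k)$ in Theorem 4.2. For the last claim, let $\delta\to0$. ∎

Bechavod et al. anticipate that non-meaningful features are modified in only a few epochs. The following makes this precise.

**Corollary 4.4.** On the event of Theorem 4.1, suppose that $\tau(E_1)\ge\tau_0$ and that some $j\in D_{\tau(E_1)}$ has $|\beta^*(j)|>(1+\gamma)\operatorname{err}(\nu)$. Then each non-meaningful feature is modified in at most one epoch after $E_1$.

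*Proof.* If $E\ge E_1$ and $k\in D_{\tau(E)}$ is non-meaningful, then $\gamma|\hat\beta_E(k)|\le\gamma\operatorname{err}(\nu)<|\hat\beta_E(j)|$. So nobody modifies $k$ in epoch $E+1$. ∎

## 5 Full Recovery via Least-Squares Tie-Breaking

To learn every coordinate, the learner must draw agents into unexplored directions. We analyze the rule proposed in [1], allowing any choice of the vector $v$.

> **Algorithm 2 (tie-breaking [1]).** Let $\beta_E$ be the minimum-norm element of $LSE(\tau(E))$. If $\bar x_1,\dots,\bar x_{\tau(E)}$ span $\mathbb R^d$, set $\hat\beta_E=\beta_E$. Otherwise take a unit vector $v$ orthogonal to all of them, and set $\hat\beta_E=\beta_E+\alpha v$.

**Theorem 5.1 (Recovery of the whole model).** Let $n\ge n_0$ and $\alpha>\gamma\sqrt d\,(1+\operatorname{err}(\lambda))$. Put $E^*=\lceil\tau_0/n\rceil+d-r$. Under Algorithms 1 and 2, with probability at least $1-2\delta$,
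$$\sup_{E\ge E^*}\|\hat\beta_E-\beta^*\|_2\le\operatorname{err}(\lambda)=C\sigma\sqrt{\frac{d+L}{\lambda n}} .$$

**Remark 5.2.** Neither $n$ nor $\alpha$ requires knowledge of the horizon. If a horizon $T\ge(d-r+1)\max(n_0,\tau_0)$ is known and is divisible by $d-r+1$, then $n=T/(d-r+1)$ gives final error at most
$$C\sigma\sqrt{\frac{(d-r+1)(d+L)}{\lambda T}} .$$
In terms of $d$ and $T$, this is $O(d/\sqrt T)$ in general and $O(\sqrt{d/T})$ when $d-r$ is bounded. The tuned bound of [1] is $O(d^{3/2}\sqrt{\log d/T})$.

*Proof sketch of Theorem 5.1.* The full proof is in Appendix B. Coordinates that the data already identify are accurate by Theorem 4.2, and hence small compared with $\alpha$. Agents therefore modify an unidentified coordinate, which raises the rank of the data. This can happen at most $d-r$ times after the burn-in. ∎

**Corollary 5.3 (Gaming stops).** Suppose also that $(1+\gamma)\operatorname{err}(\lambda)<\|\beta^*\|_\infty$. On the event of Theorem 5.1, every agent after the first $\tau_0+(d-r+1)n$ makes a true improvement, that is, $\beta^{*\top}\Delta_t>0$.

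*Proof.* For $E\ge E^*$, a chosen feature $k$ satisfies $|\hat\beta_E(k)|\ge\|\hat\beta_E\|_\infty/\gamma>\operatorname{err}(\lambda)$. So $\beta^*(k)$ is nonzero and has the sign of $\hat\beta_E(k)$. ∎

## 6 Limits of Recovery

Let $\mathcal I_b$ be the instance with $d\ge2$, $x_t=0$, and a single type with unit costs and budget $b$. On it, $\lambda=\nu=b^2$.

**Theorem 6.1 (Lower bounds).** There is a centered noise distribution on $[-\sigma,\sigma]$ for which the following holds. In each case below, for every estimator $\tilde\beta$, some $\beta^*\in[-1,1]^d$ makes the stated inequality hold with probability at least $1/320$.

1. Any learner interacts with $\mathcal I_b$ for $T\ge\sigma^2d/b^2$ rounds. Then $\|\tilde\beta-\beta^*\|_2\ge\sigma d/(7b\sqrt T)$.
2. Algorithm 1 runs on $\mathcal I_b$ with any $\hat\beta_0\ne0$, any tie-breaking rule, and $n\ge32\sigma^2\log(640d)/b^2$. The estimator may use the entire infinite history. Then $\|\tilde\beta-\beta^*\|_2\ge\frac{\sigma}{9b}\sqrt{d/n}$.
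3. Algorithm 1 runs on Example 3.1 with $\hat\beta_0=(1,1,0)$, any tie-breaking rule, and $n$ large enough in terms of $\kappa$ and $\sigma$. The estimator may use the entire infinite history. Then $\|\tilde\beta-\beta^*\|_2\ge\sigma/(7\kappa\sqrt n)$.

For a small constant $\delta$, part 1 matches Remark 5.2 and part 2 matches Theorem 5.1, up to universal constants. Part 2 also matches Theorem 4.1, because on $\mathcal I_b$ Algorithm 2 gets every feature modified with high probability. Part 3 shows that the factor $\lambda^{-1/2}$, which we removed for modified features, is necessary in Theorem 5.1.

*Proof sketch.* The full proof is in Appendix C. In parts 2 and 3, the posted models become accurate enough that agents abandon the weak features. No further information about those features arrives, as in other forms of incomplete learning under iterated least squares [18]. ∎

## 7 Conclusion

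With epochs of size $n$, the worst-case long-run error of least-squares re-training is of order $\sqrt{d/n}$. Further interaction does not erode this accuracy, and in general does not improve it. Our argument relies on agents moving along fixed directions. We leave open whether re-training has a horizon-free guarantee under smooth costs, where the direction of modification varies continuously with the posted model.

## Appendix A. Proofs of Theorems 4.1 and 4.2

### A.1 Preliminaries

**Concentration.** We use three standard inequalities. In the last two, $\phi_t$ is any vector determined before $\varepsilon_t$ is drawn.

**(F)** *Matrix Freedman [19, Corollary 1.3].* Let $X_1,\dots,X_\tau$ be $d_1\times d_2$ martingale differences with $\|X_t\|\le K$. Suppose that the sums of the conditional expectations of $X_tX_t^\top$ and of $X_t^\top X_t$ almost surely have norm at most $v$. Then $\|\sum_tX_t\|\le\sqrt{2v\ell}+K\ell$ with probability at least $1-(d_1+d_2)e^{-\ell}$.

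**(V)** *Ville's inequality for the exponential supermartingale.* Fix $y$ and $a,Q>0$. With probability at least $1-e^{-Q}$, for all $\tau$,
$$\sum_{t\le\tau}\varepsilon_t\,y^\top\phi_t\le\frac{a\sigma^2}2\sum_{t\le\tau}(y^\top\phi_t)^2+\frac Qa .$$

**(S)** *Self-normalized bound [9, Theorem 1].* Let $\Gamma_\tau=I+\sum_{t\le\tau}\phi_t\phi_t^\top$. With probability at least $1-\delta'$, for all $\tau$,
$$\Big\|\Gamma_\tau^{-1/2}\sum_{t\le\tau}\varepsilon_t\phi_t\Big\|_2^2\le\sigma^2\big(\log\det\Gamma_\tau+2\log(1/\delta')\big).$$

**Whitening.** Write $\Sigma=FF^\top$, where $F\in\mathbb R^{d\times r}$ is injective. Then $x_t=F\xi_t$ almost surely, with $\mathbb E\xi_t=0$, $\mathbb E\xi_t\xi_t^\top=I_r$ and $\|\xi_t\|_2\le R$. In particular, $R^2\ge r$. When $r=0$, all terms involving $\xi_t$ are absent.

Since $\Delta_t$ does not depend on $x_t$, we reveal it first. Thus $\Delta_1,\dots,\Delta_t$ count as predictable when $\xi_t$ is drawn. Put
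$$G_\tau=\sum_{t\le\tau}\bar x_t\bar x_t^\top,\qquad S_\tau=\sum_{t\le\tau}\varepsilon_t\bar x_t,\qquad\|y\|_H=\sqrt{y^\top H_\tau y}.$$

### A.2 Comparing the Gram matrix with $H_\tau$

**Lemma A.1.** With probability at least $1-\delta/2$, the following hold for all $\tau\ge\tau_0$ and $y,y'\in\mathbb R^d$:

- (a) $\sum_{t\le\tau}\xi_t\xi_t^\top\preceq2\tau I$.
- (b) $|y^\top(G_\tau-H_\tau)y'|\le\eta_\tau\|y\|_H\|y'\|_H$, where $\eta_\tau=C_1\sqrt{\omega_\tau/g_\tau}\le1/2$.
- (c) $|y^\top S_\tau|\le\zeta_\tau\|y\|_H$, where $\zeta_\tau=C_2\sigma\sqrt{dg_\tau+L}$.

*Proof.* Parts (a) and (b) are trivial if $r=0$, so assume $r\ge1$ while proving them. Fix $\tau\ge\tau_0$ and set
$$V=d\big(1+\lfloor\log_2(\tau\rho^2)\rfloor\big),\qquad \ell=\log(48V\tau^2/\delta).$$

*Grouping the modifications.* Put agent $t\le\tau$ in group $(k,i)$ if he modifies $k$ and $2^ib^2\le M_t(k)<2^{i+1}b^2$. There are $V$ possible groups. Define $\psi_t\in\mathbb R^V$ to have entry $\Delta_t(k)/(2^{(i+1)/2}b)$ at his group and zeros elsewhere, with $\psi_t=0$ if $\Delta_t=0$. These vectors are predictable. The squared modifications within group $(k,i)$ sum to at most $2^{i+1}b^2$, so
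$$\sum_{t\le\tau}\psi_t\psi_t^\top\preceq I_V,\qquad\sum_{t\le\tau}\|\psi_t\|_2^2\le V. \tag{1}$$
For $y\in\mathbb R^d$, let $\tilde y(k,i)=2^{(i+1)/2}b\,y(k)$ if $2^ib^2\le M_\tau(k)$, and let $\tilde y(k,i)=0$ otherwise. Then $y^\top\Delta_t=\tilde y^\top\psi_t$ for $t\le\tau$. Summing a geometric series gives $\|\tilde y\|_2^2\le4y^\top M_\tau y\le4\|y\|_H^2$.

*Unmodified features.* Let $\mathcal T\subseteq[\tau]$ be a predictably chosen set of at most $h$ agents, with $h$ deterministic. We have $\|\xi_t\xi_t^\top-I\|\le R^2$ and $\mathbb E(\xi_t\xi_t^\top-I)^2\preceq R^2I$. By (F), except with probability $2re^{-\ell}$,
$$\Big\|\sum_{t\in\mathcal T}(\xi_t\xi_t^\top-I)\Big\|\le R\sqrt{2h\ell}+R^2\ell. \tag{2}$$

*The cross term.* Let $Z=\sum_{t\le\tau}\xi_t\psi_t^\top$. Call $t$ *light* if $\|\psi_t\|_2^2\le1/\ell$, and *heavy* otherwise.

For the light terms, apply (F) with $K=R/\sqrt\ell$. By (1), the two variance sums have norms at most $V$ and $r\le V$. So the light part of $Z$ has norm at most $\sqrt{2V\ell}+R\sqrt\ell$, except with probability $(r+V)e^{-\ell}$.

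By (1), there are at most $V\ell$ heavy terms. Applying (2) to them gives
$$\Big\|\sum_{t\text{ heavy}}\xi_t\xi_t^\top\Big\|\le V\ell+R\ell\sqrt{2V}+R^2\ell\le(\sqrt V+R)^2\ell .$$
By Cauchy–Schwarz and (1), the heavy part of $Z$ has norm at most $(\sqrt V+R)\sqrt\ell$. Hence $\|Z\|\le3(\sqrt V+R)\sqrt\ell$.

*Parts (a) and (b).* Expanding $G_\tau$ gives
$$y^\top(G_\tau-H_\tau)y'=(F^\top y)^\top\Big[\sum_{t\le\tau}(\xi_t\xi_t^\top-I)\Big]F^\top y'+(F^\top y)^\top Z\tilde y'+(F^\top y')^\top Z\tilde y .$$
Use $\|F^\top y\|_2\le\|y\|_H/\sqrt\tau$, and (2) with $\mathcal T=[\tau]$. The absolute value of the display is at most $\|y\|_H\|y'\|_H$ times
$$R\sqrt{2\ell/\tau}+R^2\ell/\tau+12(\sqrt V+R)\sqrt{\ell/\tau}.$$
Since $V\lesssim dg_\tau$ and $\ell\lesssim g_\tau L$, we have $(V+R^2)\ell/\tau\lesssim\omega_\tau/g_\tau$. The factor above is therefore at most $C_1\sqrt{\omega_\tau/g_\tau}$, and we choose $c_0$ to make this at most $1/2$. This proves (b), and (2) then gives (a). The failure probability at time $\tau$ is at most $6Ve^{-\ell}=\delta/(8\tau^2)$. These probabilities sum to less than $\delta/4$.

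*Part (c).* Apply (S) with $\phi_t=(\xi_t,\Delta_t/b)$ and $\delta'=\delta/4$. By (a),
$$\log\det\Gamma_\tau\le2d\log(1+4\tau\rho^2)\le4dg_\tau .$$
Given $y$, let $y^\circ=(F^\top y,\;bP_{D_\tau}y)$. Then $y^{\circ\top}\phi_t=y^\top\bar x_t$ for $t\le\tau$, and $\|y^\circ\|_2\le\|y\|_H$. By (b),
$$y^{\circ\top}\Gamma_\tau y^\circ=\|y^\circ\|_2^2+y^\top G_\tau y\le\tfrac52\|y\|_H^2 .$$
Cauchy–Schwarz and (S) now give (c). ∎

### A.3 One finite set for all weights

Fix vectors $a_1,\dots,a_p,u\in\mathbb R^d$, with $p\ge1$. Call a pair $(w,z)\in(0,\infty)^p\times\mathbb R^d$ *admissible* if
$$\sum_{j=1}^pw_j(a_j^\top z)\,a_j=u\qquad\text{and}\qquad u^\top z\le1. \tag{3}$$

**Lemma A.2.** There is a set $\Lambda\subset\mathbb R^p$ of size at most $21^p$, depending only on $a_1,\dots,a_p,u$, with the following property. For every admissible $(w,z)$, some $\Lambda$-valued random vector $Y$ satisfies
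$$\mathbb EY_j=a_j^\top z\ \text{ for all }j,\qquad\mathbb E\sum_jw_jY_j^2\le2 .$$

*Proof.* Let $(w,z)$ be admissible. Put $\chi_j=\operatorname{sgn}(a_j^\top z)$ and $J=\{j:\chi_j\ne0\}$. If $J=\emptyset$, take $Y=0$. Otherwise define $h_j(y)=\chi_ja_j^\top y$ and
$$\Phi(y)=u^\top y-\frac1p\sum_{j\in J}\log h_j(y)$$
on the open cone where $h_j(y)>0$ for all $j\in J$. This cone contains $z$. Both the cone and $\Phi$ depend on $(w,z)$ only through the sign pattern $\chi$.

*A center for each pattern.* By (3),
$$\Phi(y)=\sum_{j\in J}\Big(w_jh_j(z)\,h_j(y)-\frac1p\log h_j(y)\Big).$$
Each coefficient $w_jh_j(z)$ is positive. As a function of $(h_j(y))_{j\in J}$, the right side therefore has compact sublevel sets in $(0,\infty)^J$. These vectors range over the intersection of $(0,\infty)^J$ with a linear subspace, so $\Phi$ attains its minimum.

For each pattern $\chi$ that occurs, fix one minimizer $y^\chi$ and write $h_j^\chi=h_j(y^\chi)>0$. Stationarity says that
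$$u=\frac1p\sum_{j\in J}\frac{\chi_ja_j}{h_j^\chi}.$$
Take the inner product of this identity first with $z$ and then with $y^\chi$, and use (3). For every admissible pair with pattern $\chi$, we obtain
$$\sum_{j\in J}\frac{h_j(z)}{h_j^\chi}=p\,u^\top z\le p,\qquad \sum_{j\in J}w_jh_j(z)h_j^\chi=u^\top y^\chi=\frac{|J|}p\le1. \tag{4}$$

*Rounding.* For $j\in J$, round $h_j(z)/h_j^\chi$ randomly to its floor or ceiling $K_j$, preserving the mean. Then $\operatorname{Var}K_j\le h_j(z)/h_j^\chi$. Set $Y_j=\chi_jh_j^\chi K_j$ for $j\in J$, and $Y_j=K_j=0$ otherwise. Then $\mathbb EY_j=a_j^\top z$. By (3) and (4),
$$\mathbb E\sum_jw_jY_j^2\le\sum_{j\in J}w_j\big(h_j(z)^2+h_j(z)h_j^\chi\big)\le u^\top z+1\le2 .$$

*Counting.* By (4), $\sum_jK_j\le2p$. The vector $Y$ is determined by $\chi$ and $K$. Over all admissible pairs, it therefore takes at most $3^p\binom{3p}{p}\le(81/4)^p\le21^p$ values. Let $\Lambda$ be the set of these values. ∎

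### A.4 Main proof

*Proof of Theorem 4.2.* We may assume $\sigma>0$. We first specify a countable family of martingales, and then show that it controls every case of the theorem.

**The martingales.** Let $m_i=2^im_0$ for $i\ge0$. For each nonempty $A$, fix a $1/2$-net $\mathcal N_A$ of the unit vectors supported on $A$, with $|\mathcal N_A|\le5^{|A|}$. Consider a tuple $(i,A,D,v)$ with $D\subseteq[d]$ and $v\in\mathcal N_A$. Put $s=|A\cup D|$ and $u=\sqrt{m_i}\,v$.

The subspace
$$W=\{f\in\mathbb R^r: Ff\text{ is supported on }A\cup D\}$$
has dimension $q\le s$, because $F$ is injective. Fix an orthonormal basis $f_1,\dots,f_q$ of $W$. Let $a_1,\dots,a_p$ list the vectors $Ff_1,\dots,Ff_q$, followed by $e_k$ for $k\in D$. Thus $p\le2s$. In the same order, put
$$\phi_t=\big((f_j^\top\xi_t)_{j\le q},\,(\Delta_t(k))_{k\in D}\big).$$
We discard tuples with $p=0$, which cannot arise below since $u\ne0$. Let $\Lambda$ be given by Lemma A.2, and set
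$$Q=s\log\frac{13230\,ed}{s}+\log\frac{4(i+1)^2}{\delta}.$$
For each $y\in\Lambda$, apply (V) with $a=\sqrt Q/(2\sigma)$. Except with probability $e^{-Q}$,
$$\sum_{t\le\tau}\varepsilon_t\,y^\top\phi_t\le\sigma\sqrt Q\,\Big(2+\frac14\sum_{t\le\tau}(y^\top\phi_t)^2\Big)\quad\text{for all }\tau. \tag{5}$$

For given $i$ and $s$, the number of choices of $(A,D,v,y)$ is at most $\binom ds3^s5^s21^{2s}\le(6615\,ed/s)^s$. All the inequalities (5) therefore hold except with probability
$$\sum_{i\ge0}\sum_{s\ge1}\frac{2^{-s}\delta}{4(i+1)^2}\le\frac\delta2 .$$
From now on, fix a history on which they and Lemma A.1 hold.

**The noise in one direction.** Take $\tau,m,A$ as in the theorem. Choose $i$ with $m_i\le m<2m_i$, let $D=D_\tau$, and take any $v\in\mathcal N_A$. Then $H_\tau\succeq mP_A\succeq uu^\top$, so some $z$ solves $H_\tau z=u$. Moreover $u^\top z=\|z\|_H^2\ge(u^\top z)^2$, which gives
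$$\|z\|_H^2=u^\top z\le1 .$$

The vector $\tau FF^\top z=u-M_\tau z$ is supported on $A\cup D$. Hence $F^\top z\in W$, and so $F^\top z=\sum_{j\le q}(a_j^\top z)f_j$. Give weight $w_j=\tau$ to each of the first $q$ vectors, and weight $M_\tau(k)>0$ to $e_k$. Then
$$\sum_jw_j(a_j^\top z)a_j=H_\tau z=u,\qquad z^\top\bar x_t=\sum_j(a_j^\top z)\,\phi_t(j)\quad(t\le\tau).$$
In particular, $(w,z)$ is admissible. Lemma A.1(a) and the inequality $(x+x')^2\le2x^2+2x'^2$ give
$$\sum_{t\le\tau}(y^\top\phi_t)^2\le4\sum_jw_jy_j^2\quad\text{for every }y\in\mathbb R^p .$$
Keeping the history fixed, average (5) over $y=Y$ from Lemma A.2. This yields
$$z^\top S_\tau\le4\sigma\sqrt Q . \tag{6}$$

**The first-order conditions.** Let $\hat\beta\in LSE(\tau)$ and $\theta=\hat\beta-\beta^*$. The normal equations read $G_\tau\theta=S_\tau$. By Lemma A.1(b) and (c),
$$\tfrac12\|\theta\|_H^2\le\theta^\top G_\tau\theta=\theta^\top S_\tau\le\zeta_\tau\|\theta\|_H,$$
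so $\|\theta\|_H\le2\zeta_\tau$. Combining this with (6) and Lemma A.1(b),
$$\sqrt{m_i}\,v^\top\theta=z^\top H_\tau\theta=z^\top S_\tau+z^\top(H_\tau-G_\tau)\theta\le4\sigma\sqrt Q+2\eta_\tau\zeta_\tau .$$
Since $\|P_A\theta\|_2\le2\max_{v\in\mathcal N_A}v^\top\theta$, it follows that
$$m\|P_A\theta\|_2^2\lesssim\sigma^2Q+\eta_\tau^2\zeta_\tau^2 .$$
Finally,
$$Q\lesssim s\log\frac{ed}s+L+\log\log\frac{em}{m_0},\qquad \eta_\tau^2\zeta_\tau^2\lesssim\sigma^2\frac{\omega_\tau}{g_\tau}(dg_\tau+L)\le\sigma^2(d\omega_\tau+L).$$
This proves the theorem. ∎

**Lemma A.3.** Let $n\ge n_0$. With probability at least $1-\delta$, we have $M_{\tau(E)}\succeq\frac{\nu n}2P_{D_{\tau(E)}}$ for all $E$.

*Proof.* Call an epoch *fresh* if some type's response to its posted model modifies a feature that has not been modified before. This is determined at the start of the epoch. Conditionally on the past, Chernoff's bound shows that fewer than $\pi^in/2$ agents of type $i$ arrive with probability at most $e^{-\pi^in/8}\le\delta/(dl)$.

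So, with probability at least $1-\delta$, each of the first $d$ fresh epochs that occur contains at least $\pi^in/2$ agents of every type $i$. Each of these epochs then adds a new feature, and hence there are no further fresh epochs.

Any modified feature $k$ is first modified in a fresh epoch, by some type $i$. All agents of that type respond identically in that epoch. Together they add at least $\frac{\pi^in}2(B^i/c^i(k))^2\ge\frac{\nu n}2$ to $M_\tau(k)$. ∎

*Proof of Theorem 4.1.* On the event of Lemma A.3, apply Theorem 4.2 with $m=m_0=\nu n/2$ and $A=D_{\tau(E)}$. Then use $s\log(ed/s)\le d$ and $\omega_\tau\le1$. ∎

## Appendix B. Proof of Theorem 5.1

Take the event constructed in the proof of Theorem 4.2 with $m_0=\lambda n/2$, which includes the conclusions of Lemma A.1. Intersect it with the event of Lemma A.3. The intersection has probability at least $1-2\delta$.

Fix $E$ with $\tau=\tau(E)\ge\tau_0$, and define
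$$\mathcal V_E=\operatorname{range}(H_\tau)=\operatorname{range}(\Sigma)+\operatorname{span}\{e_k:k\in D_\tau\},\qquad A_E=\{k:e_k\in\mathcal V_E\}.$$
Lemma A.1(b) gives $\frac12H_\tau\preceq G_\tau\preceq\frac32H_\tau$. So $\mathcal V_E$ is also the span of the observed feature vectors.

The matrix $\Sigma+\nu P_{D_\tau}$ has range $\mathcal V_E$, and its nonzero eigenvalues are at least $\lambda$. By Lemma A.3,
$$H_\tau\succeq\frac n2(\Sigma+\nu P_{D_\tau})\succeq\frac{\lambda n}2P_{A_E}.$$
Adding $\alpha v$ changes no fitted value, so $\hat\beta_E\in LSE(\tau)$. Theorem 4.2 now gives
$$\|P_{A_E}(\hat\beta_E-\beta^*)\|_2\le\operatorname{err}(\lambda). \tag{7}$$

Suppose that $\mathcal V_E\ne\mathbb R^d$. The minimum-norm solution $\beta_E$ lies in $\mathcal V_E$ and is orthogonal to $v$, so $\|\hat\beta_E\|_2\ge\alpha$. By (7) and $\|\beta^*\|_\infty\le1$, every $k\in A_E$ satisfies
$$\|\hat\beta_E\|_\infty\ge\alpha/\sqrt d>\gamma\,(1+\operatorname{err}(\lambda))\ge\gamma\,|\hat\beta_E(k)| .$$
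Every agent in epoch $E+1$ therefore modifies a feature outside $A_E$, and $\dim\mathcal V_{E+1}>\dim\mathcal V_E$.

The spaces $\mathcal V_E$ are nested and have dimension at least $r$. Hence $A_E=[d]$ for all $E\ge\lceil\tau_0/n\rceil+d-r$, and (7) is the claimed bound. ∎

## Appendix C. Proof of Theorem 6.1

Let $f(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, and $f=0$ elsewhere. This is a symmetric $C^1$ density with Fisher information $\int_{-1}^1(f')^2/f=10$. Let the noise be i.i.d. with density $\sigma^{-1}f(\cdot/\sigma)$. The next lemma is the van Trees argument [20], applied to adaptive queries.

**Lemma C.1.** Let $b,N>0$ and $h=\sigma/(b\sqrt N)$. Draw $\mu_1,\dots,\mu_q$ independently with density $h^{-1}f(\cdot/h)$. A randomized procedure makes at most $qN$ adaptive queries, where a query to $k$ returns $\mu_k+\varepsilon/b$ with fresh noise. Then its output satisfies $\|\tilde\mu-\mu\|_2^2\ge qh^2/40$ with probability at least $1/160$.

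*Proof.* Condition on the procedure's internal randomness, and pad it so that the number of queries is fixed. Clip $\tilde\mu$ to $[-h,h]^q$, which can only reduce the error.

The joint density $P$ of $\mu$ and the answers is $C^1$ in $\mu$ and compactly supported. Integration by parts gives
$$\mathbb E[(\tilde\mu_k-\mu_k)\,\partial_{\mu_k}\log P]=1 .$$
The score $\partial_{\mu_k}\log P$ is a sum of martingale differences. The prior contributes second moment $10/h^2$, and each query to $k$ contributes $10b^2/\sigma^2=10/(Nh^2)$. If $N_k$ is the expected number of queries to $k$, Cauchy–Schwarz gives
$$\mathbb E(\tilde\mu_k-\mu_k)^2\ge\frac{h^2}{10(1+N_k/N)} .$$
Since $\sum_kN_k\le qN$, convexity yields $\mathbb E\|\tilde\mu-\mu\|_2^2\ge qh^2/20$. The squared error never exceeds $4qh^2$, so it is at least $qh^2/40$ with probability at least $1/160$. ∎

In each part, we prove the probability bound for a random $\beta^*$. It then holds for some fixed value.

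**Part 1.** On $\mathcal I_b$, an agent who modifies $k$ reveals $\bar y_t/\Delta_t(k)=\beta^*(k)\pm\varepsilon_t/b$. By symmetry of the noise, this is a query to $k$. Apply Lemma C.1 with $\mu=\beta^*$, $q=d$ and $N=T/d$. The assumption on $T$ ensures $h\le1$, and $qh^2/40=\sigma^2d^2/(40b^2T)$.

**Part 2.** Relabel the features so that feature 1 is modified in the first epoch. Let $\beta^*=(1,\mu)$, with $\mu$ as in Lemma C.1 for $q=d-1$ and $N=n$. Then $h\le1/4$.

Generate in advance, for each feature, the sequence of answers to its successive queries. For a modified feature $k$, every least-squares solution sets $\hat\beta(k)$ to the mean of the answers used so far. Let $\mathcal G$ be the event that both of the following hold:

- For every $j\ge n$, the mean of the first $j$ answers for feature 1 exceeds $1/2$.
- For every $k\ge2$, the mean of the first $n$ answers for feature $k$ lies in $[-1/2,1/2]$.

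By (V) and Hoeffding's inequality,
$$\Pr[\mathcal G^c]\le e^{-nb^2/(8\sigma^2)}+2(d-1)e^{-nb^2/(32\sigma^2)}\le1/320 .$$
All agents in an epoch modify the same feature. On $\mathcal G$, a feature $k\ge2$ that has been modified for one epoch is forever less attractive than feature 1. So it is queried at most $n$ times.

Now simulate the infinite history, generating the answers for feature 1 internally. Abort with output $0$ if another feature needs more than $n$ queries, and otherwise output the last $d-1$ coordinates of $\tilde\beta$. This procedure is covered by Lemma C.1, and it does not abort on $\mathcal G$. With probability at least $1/160-1/320$, therefore,
$$\|\tilde\beta-\beta^*\|_2^2\ge\frac{(d-1)h^2}{40}\ge\frac{\sigma^2d}{80\,b^2n}.$$

**Part 3.** Draw $\mu$ as in Lemma C.1, with its parameters set to $q=1$, $N=n$ and $b=1$. Let $\beta^*=(1,\mu,-\mu/\kappa)$. For large $n$, the last two coordinates have absolute value at most $1/10$.

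Since $\beta^{*\top}x_t=x_t(1)$, the label of an agent who modifies feature 1 does not depend on $\mu$. In epoch 1, the first type modifies feature 1. The second type raises feature 2 by one unit, which amounts to a query to $\mu$.

Both types appear in epoch 1, except with probability $2^{1-n}$. When they do, on the event of Lemma A.3 we have $H_{\tau(E)}\succeq\frac{\lambda n}2I$ for all $E\ge1$. Apply that lemma and Theorem 4.2 with $\delta=1/1000$ and $m_0=\lambda n/2$. For large $n$, with probability at least $1-1/320$,
$$\|\hat\beta_E-\beta^*\|_2\le1/10\quad\text{for all }E\ge1 .$$
On this event $\hat\beta_E(1)\ge0.9$, while the other coordinates have absolute value at most $0.2$. Since $\gamma=2$, every agent after epoch 1 modifies feature 1.

On this event, the history can thus be simulated with at most $n$ queries. As in part 2, apply Lemma C.1 to $\tilde\mu=-\kappa\tilde\beta(3)$. With probability at least $1/320$,
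$$|\tilde\beta(3)-\beta^*(3)|\ge\frac{\sigma}{\kappa\sqrt{40\,n}}\ge\frac{\sigma}{7\kappa\sqrt n}.\qquad∎$$
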